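# On the Contextual Relations that Attention Represents without Encoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Fraiman (2026) proved that two Transformer encoders followed by a Sinkhorn layer approximate every coupling system, that is, every continuous rule assigning a coupling to two probability measures. We ask what remains when each query and key depends only on its own token. On convex embedding spaces the answer is one axiom, which mentions neither entropy nor scores: deleting a row or column of an output matrix must give another output matrix. On connected spaces without cut points we find all systems with this property. They are the Sinkhorn operators of continuous affinities that may be infinite along a matching, subject to a zero-capacity condition. In $\mathbb R^d$, $d\ge2$, those commuting with similarities have kernels $|x-y|^s$ with $s\ge0$ or $s\le-d$, and they commute with all Möbius maps. For $s\le-d$ they copy exactly the mass that the two inputs share. Softmax attention has no such singular limits.

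## 1 Introduction

Context enters an attention matrix twice. Encoders let each query and key depend on the surrounding text. The normalization then makes each entry depend on the scores of other pairs of tokens. Under Sinkhorn normalization this second dependence is global, since moving one token can change every entry.

Fraiman (2026) models texts as probability measures and relations between texts as *coupling systems*, and shows that the two mechanisms together approximate every such system. His proof places all dependence on context in the scores. It therefore leaves open which relations need the encoders.

We show that a single test decides this. Compute the attention matrix of two finite texts and delete one token, together with the mass it exchanged. The remaining matrix couples two weighted texts. We call the system *consistent* if it always returns that same matrix on those texts. The consistent systems are exactly those that can be approximated without encoders. The exponential form of Sinkhorn attention is thus a consequence of deletion and Wasserstein continuity.

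The consistent systems include more than the usual Sinkhorn operators. On the line, monotone matching is consistent. In higher dimension the additional systems come from kernels with zeros or poles, and potential theory determines which poles are allowed.

Section 3 poses the question and Section 4 gives the definitions. Section 5 states the theorems and Section 6 outlines their proofs, which are given in full in the appendices.

## 2 Related Work

**Expressivity of attention.** Sander et al. (2022) study Sinkhorn attention on measures. Furuya et al. (2024) prove universality of encoders, on which the theorems of Fraiman (2026) rely. We keep his systems and his metric, and determine the closure of the architecture without encoders.

**Axioms for normalization.** For softmax, consistency is the choice axiom of Luce (1959), and Theorem 5.4 adapts his result to measures. The closest precedent for couplings is Balinski and Demange (1989). They characterize the scaling of a *given* matrix by several axioms, one of which is consistency on submatrices. Csiszár (1991) and Moulin and Sethuraman (2013) derive entropy maximization from related lists of axioms. Here no reference matrix, homogeneity or monotonicity is assumed. The affinity is constructed from the system.

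On a fixed finite grid, limits of matrix scalings are toric degenerations and correspond to regular subdivisions (García-Puente et al., 2011). Consistency alone does not force regularity (Appendix F). We obtain it from the topology of the embedding space.

**Stability of entropic transport.** Ghosal et al. (2022) prove weak stability for continuous finite costs, and show that continuity of the cost is needed. Eckstein and Nutz (2022) give rates. Theorem 5.2 goes beyond finite costs and identifies exactly which infinite values are compatible with stability. Common mass also stays in place under strictly concave transport costs (Gangbo and McCann, 1996). Couplings with a diagonal part and a multiplicative part appear on the line in Ley (2025).

## 3 Problem Statement

The blocks of Fraiman (2026) normalize an affinity $\langle Q(\mu,x),K(\nu,y)\rangle$. We call a block *context-free* if its affinity is
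$$\alpha(x,y)=\langle Q(x),K(y)\rangle,$$
where $Q$ and $K$ are ReLU multilayer perceptrons of any size and any common output dimension. This is the block obtained by switching off all attention inside the encoders. Our question is:

*Which contextual systems are uniform limits of context-free blocks?*

The affinities along an approximating sequence may diverge, so the limit need not have a finite affinity.

## 4 Measure-Theoretic Framework

Throughout, $X\subset\mathbb R^d$ and $Y\subset\mathbb R^{d'}$ are nonempty compact sets without isolated points. The product $X\times Y$ carries the sum of the two distances. Convergence of measures is weak convergence, which $W_1$ metrizes on probability measures. The marginals of $\pi$ are $\pi_X$ and $\pi_Y$. A *row* is a set $\{x\}\times Y$ and a *column* is a set $X\times\{y\}$. We treat finitely supported measures as matrices $(\pi_{xy})$.

### 4.1 Contextual Systems

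A *coupling system* is a continuous map $F:\mathcal P(X)\times\mathcal P(Y)\to\mathcal P(X\times Y)$ such that $F(\mu,\nu)$ has marginals $\mu$ and $\nu$. We identify a *conditional system* with its joint version. This is a continuous map whose value has first marginal $\mu$ and is concentrated on $X\times\operatorname{supp}\nu$. Uniform convergence refers to $\sup_{\mu,\nu}W_1$. By compactness, every $W_p$ gives the same notion.

For a coupling system, put
$$\mathcal G(F)=\{tF(\mu,\nu):t\ge0,\ \mu\in\mathcal P(X),\ \nu\in\mathcal P(Y)\}.$$
This cone is closed, and its elements are determined by their marginals.

**Definition 4.1 (Consistent coupling system).** A coupling system $F$ is *consistent* if setting one row or one column of a finitely supported element of $\mathcal G(F)$ to zero always gives an element of $\mathcal G(F)$.

**Definition 4.2 (Consistent conditional system).** Let $P_{\mu,\nu}$ be the stochastic matrix of a conditional system on finitely supported inputs. The system is *consistent* if both conditions below hold.

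- (C1) Deleting an atom of $\mu$ and renormalizing leaves the other rows of $P_{\mu,\nu}$ unchanged.
- (C2) If $\nu'$ comes from deleting an atom $y_0$ of $\nu$ and renormalizing, then $P_{\mu,\nu}(x,y)=(1-P_{\mu,\nu}(x,y_0))\,P_{\mu,\nu'}(x,y)$ for $y\ne y_0$.

### 4.2 Normalization Layer

Let $\alpha\in C(X\times Y)$. The conditional system $\mathrm{Softmax}(\alpha)$ has density $e^{\alpha(x,y)}/\int e^{\alpha(x,\cdot)}d\nu$ with respect to $\mu\otimes\nu$.

The Sinkhorn plan $S_\alpha(\mu,\nu)$ is the unique coupling of $\mu$ and $\nu$ of the form $e^\alpha\,a\otimes b$, with $a,b$ finite measures. It is jointly continuous in $(\alpha,\mu,\nu)$ (Ghosal et al., 2022, Theorems 1.3 and 1.4 and Corollary 2.6). Thus $\mathcal G(S_\alpha)=\{e^\alpha a\otimes b\}$, and $S_\alpha$ is consistent.

Context-free affinities are dense in $C(X\times Y)$, by Stone–Weierstrass and the uniform density of ReLU networks on compact sets (Leshno et al., 1993). Every $S_\alpha$ and every $\mathrm{Softmax}(\alpha)$ is therefore a uniform limit of context-free blocks.

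### 4.3 Singular Affinities

Let $\alpha:X\times Y\to[-\infty,+\infty]$ be continuous. With the kernel $e^\alpha$ in mind, we call the points of $Z_+=\{\alpha=+\infty\}$ *poles* and the points of $Z_-=\{\alpha=-\infty\}$ *zeros*.

**Definition 4.3 (Admissible affinity).** The affinity $\alpha$ is *admissible* if both conditions below hold.

- (A1) No row or column contains two poles or two zeros, and every pole shares a row or a column with every zero.
- (A2) For every probability measure $\sigma$ on $Z_+$, we have $\int e^\alpha\,d(\sigma_X\otimes\sigma_Y)=\infty$.

Condition (A1) says exactly that
$$\square\alpha(x,x';y,y')=\alpha(x,y)+\alpha(x',y')-\alpha(x,y')-\alpha(x',y)$$
is never of the form $\infty-\infty$ on a *nondegenerate rectangle*, meaning one with $x\ne x'$ and $y\ne y'$. Condition (A2) says that the poles have zero capacity for the kernel $e^\alpha$.

## 5 Main Theorems

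A *cut point* of a connected space is a point whose removal disconnects it. Convex sets of dimension at least two have none. Neither do spheres of positive dimension, nor closures of bounded domains in $\mathbb R^d$ for $d\ge2$.

**Theorem 5.1 (Approximation without Encoders).** Suppose that $X$ is a segment, or is connected without cut points. A coupling system is a uniform limit of context-free Sinkhorn blocks if and only if it is consistent.

This covers every convex $X$ and requires nothing further of $Y$.

**Theorem 5.2 (Classification of Consistent Systems).**

(a) Let $\alpha$ be admissible and put $\alpha_n=\max(-n,\min(\alpha,n))$. Then $S_{\alpha_n}$ converges uniformly to a consistent coupling system, which we denote by $S_\alpha$.

(b) Suppose that $X$ and $Y$ are connected without cut points. Then every consistent coupling system equals $S_\alpha$ for an admissible $\alpha$. This affinity is unique up to adding $f(x)+g(y)$, with $f\in C(X)$ and $g\in C(Y)$.

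By a consistent coupling system *on $\mathbb R^d$* we mean a rule on pairs of compactly supported probability measures that restricts to a consistent coupling system on every closed ball. It *commutes with* a map $g$ if $F(g_\#\mu,g_\#\nu)=(g\times g)_\#F(\mu,\nu)$. A *similarity* is a map $x\mapsto\lambda Rx+b$ with $\lambda>0$ and $R\in O(d)$.

**Theorem 5.3 (Symmetric Systems).** Let $F$ be a consistent coupling system on $\mathbb R^d$, $d\ge2$.

(a) $F$ commutes with separate translations of its two inputs if and only if $F=S_{\langle x,Ay\rangle}$ for a matrix $A$.

(b) $F$ commutes with all similarities if and only if
$$F=S_{s\log|x-y|},\qquad s\in(-\infty,-d\,]\cup[0,\infty),$$
where $s=0$ means the zero affinity. Each of these systems commutes with every Möbius transformation that is finite on the two supports.

(c) For $s\le-d$, the value $F(\mu,\nu)$ is the unique coupling $\pi$ for which $|x-y|^{-s}\pi$ is a product measure. Its diagonal part is $\mu\wedge\nu$. In particular, $F(\mu,\mu)$ is the identity coupling.

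For $-d<s<0$, matrix scaling of $|x-y|^s$ on disjoint finite texts has no extension to a coupling system (Remark D.1).

**Theorem 5.4 (Conditional Systems).** For a conditional system $F$, the following are equivalent.

1. $F$ is consistent.
2. $F$ is a uniform limit of context-free softmax blocks.
3. $F=\mathrm{Softmax}(\alpha)$ for some real-valued $\alpha\in C(X\times Y)$.

Appendix F shows that Theorem 5.1 can fail on finite or disconnected spaces, and that Theorem 5.2(b) fails on segments.

## 6 Proof Sketch and Results Overview

*First*, deletion implies scaling. Split a token into many nearby tokens, delete a suitable fraction of them, and merge the rest. By continuity, this multiplies one row by a prescribed factor (Lemma A.2). It follows that the log odds ratio $D(x,x';y,y')$ of four entries does not depend on the context (Lemma A.3).

*Second*, we control the infinite values of $D$. For fixed $y,y'$ they define an ordering of $X$. Apart from two possible extreme points, a strict inequality in this ordering forces a cut point (Lemma A.4). This gives arbitrarily fine grids on which $D$ determines the system and on which the system is a limit of matrix scalings. Interpolating these kernels proves Theorem 5.1.

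*Third*, we integrate $D$ to an affinity. Continuity forces the system to put as much mass as possible on the poles. A measure of finite energy would produce an output that avoids them, so (A2) is necessary. Conversely, (A2) determines the mass on the poles from the marginals. This gives uniqueness of the limiting plans, and hence their continuity.

*Finally*, invariance under similarities determines $\nabla_x\nabla_y\alpha$ up to a constant. The threshold $s=-d$ is where the Riesz capacity of a ball vanishes.

## 7 Conclusion and Future Work

On the spaces of Theorem 5.1, a relation needs encoders exactly when it fails the deletion test on some pair of finite weighted texts. Without encoders the two normalizations behave differently. Softmax operators form a closed class, whereas Sinkhorn operators have singular limits, including rules that copy exactly.

We have not settled Theorem 5.1 for general connected spaces with cut points, such as trees. We also have no quantitative bound on the distance to context-free blocks in terms of the failure of consistency.

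## References

- M. Balinski and G. Demange. An axiomatic approach to proportionality between matrices. *Math. Oper. Res.* 14, 1989.
- I. Csiszár. Why least squares and maximum entropy? *Ann. Statist.* 19, 1991.
- J. De Loera. Nonregular triangulations of products of simplices. *Discrete Comput. Geom.* 15, 1996.
- S. Eckstein and M. Nutz. Quantitative stability of regularized optimal transport and convergence of Sinkhorn's algorithm. *SIAM J. Math. Anal.* 54, 2022.
- S. Eilenberg. Ordered topological spaces. *Amer. J. Math.* 63, 1941.
- D. Fraiman. On the expressive power of Transformers for contextual relations. arXiv:2603.25860, 2026.
- T. Furuya, M. de Hoop and G. Peyré. Transformers are universal in-context learners. arXiv:2408.01367, 2024.
- W. Gangbo and R. McCann. The geometry of optimal transportation. *Acta Math.* 177, 1996.
- L. García-Puente, F. Sottile and C. Zhu. Toric degenerations of Bézier patches. *ACM Trans. Graph.* 30, 2011.
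- P. Ghosal, M. Nutz and E. Bernton. Stability of entropic optimal transport and Schrödinger bridges. *J. Funct. Anal.* 283, 2022. arXiv:2106.03670.
- T. Hibi. Distributive lattices, affine semigroup rings and algebras with straightening laws. *Adv. Stud. Pure Math.* 11, 1987.
- M. Leshno, V. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6, 1993.
- A. Ley. Entropic selection for optimal transport on the line with distance cost. arXiv:2512.05282, 2025.
- R. D. Luce. *Individual Choice Behavior*. Wiley, 1959.
- H. Moulin and J. Sethuraman. The bipartite rationing problem. *Oper. Res.* 61, 2013.
- M. Sander, P. Ablin, M. Blondel and G. Peyré. Sinkformers: Transformers with doubly stochastic attention. *AISTATS*, 2022.

## Appendix A. Odds Ratios

**Lemma A.1 (Limits).** Let $F_n$ and $F$ be coupling systems. Then $F_n\to F$ uniformly if and only if every limit point of every sequence of probability measures $\pi_n\in\mathcal G(F_n)$ belongs to $\mathcal G(F)$. Uniform limits of consistent systems are consistent.

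*Proof.* Suppose that $\pi_n=F_n(\mu_n,\nu_n)\to\pi$ along a subsequence. Then $F(\mu_n,\nu_n)\to F(\pi_X,\pi_Y)$. Hence $W_1(\pi_n,F(\mu_n,\nu_n))\to0$ exactly when $\pi\in\mathcal G(F)$. Compactness gives the equivalence.

For fixed finitely supported inputs, $F_n(\mu,\nu)\to F(\mu,\nu)$ entrywise. This remains true after deleting a row or column, so the equivalence gives the last claim. ∎

For the rest of Appendix A and in Appendix B, $F$ is consistent and $\mathcal G=\mathcal G(F)$.

**Lemma A.2 (Deletion Implies Scaling).** If $\pi\in\mathcal G$ is finitely supported, then $(u_x\pi_{xy}v_y)\in\mathcal G$ for all $u,v\ge0$.

*Proof.* By symmetry, and because $\mathcal G$ is a cone, it suffices to multiply one row $x$ of $\pi=F(\mu,\nu)$ by some $t\in[0,1]$.

Form $\mu_n$ by splitting the atom at $x$ equally among $n$ new points within distance $1/n$ of $x$. Then $F(\mu_n,\nu)\to\pi$. Its new rows $r_1,\dots,r_n$ are nonnegative vectors indexed by $\operatorname{supp}\nu$, each of mass at most $1/n$. For independent Bernoulli variables $\xi_i$ of mean $t$,
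$$\mathbb E\Big|\sum_i(\xi_i-t)r_i\Big|^2\le\sum_i|r_i|^2\le\frac1n.$$
Some subset of the new rows therefore has sum within $n^{-1/2}$ of $t\sum_ir_i$. Delete the other new rows. The resulting elements of $\mathcal G$ converge to $\pi$ with row $x$ multiplied by $t$. ∎

On a nondegenerate rectangle, $F\big(\frac12(\delta_x+\delta_{x'}),\frac12(\delta_y+\delta_{y'})\big)$ has the form $\left(\begin{smallmatrix}p&q\\q&p\end{smallmatrix}\right)$ with $p+q=\frac12$. Define
$$D(x,x';y,y')=2\log(p/q)\in[-\infty,+\infty],$$
and set $D=0$ on degenerate rectangles. The function $D$ is antisymmetric in each pair and continuous on nondegenerate rectangles. The next two lemmas also hold with the roles of $X$ and $Y$ exchanged.

**Lemma A.3 (Odds Ratios).**

(a) For finitely supported $\pi\in\mathcal G$ and a nondegenerate rectangle,
$$D(x,x';y,y')=\log\frac{\pi_{xy}\pi_{x'y'}}{\pi_{xy'}\pi_{x'y}},$$
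unless the fraction is $0/0$.

(b) $D(x_1,x_3;y,y')=D(x_1,x_2;y,y')+D(x_2,x_3;y,y')$, unless the sum is $\infty-\infty$.

*Proof.* (a) The corresponding submatrix $\left(\begin{smallmatrix}a&b\\c&e\end{smallmatrix}\right)$ belongs to $\mathcal G$. Suppose $ae+bc>0$. We claim that the closure of its scalings contains
$$\begin{pmatrix}\sqrt{ae}&\sqrt{bc}\\\sqrt{bc}&\sqrt{ae}\end{pmatrix}.$$
If all entries are positive, this matrix is itself a scaling. If, say, $c=0$, multiply the first row by $t$ and the first column by $1/t$, let $t\to0$, and rescale the diagonal. The other cases are symmetric. The displayed matrix thus lies in $\mathcal G$. It has uniform marginals, so it is proportional to the matrix defining $D$.

(b) We may assume that the $x_i$ are distinct and $y\ne y'$. Apply $F$ to the uniform measures on $\{x_1,x_2,x_3\}$ and $\{y,y'\}$. The rows are $\frac13(s_i,1-s_i)$ with $\sum_is_i=\frac32$. Put $\ell_i=\log(s_i/(1-s_i))$. At most one $\ell_i$ is $+\infty$ and at most one is $-\infty$. By (a), $D(x_i,x_j;y,y')=\ell_i-\ell_j$ for $i\ne j$. If $\ell_2$ is infinite, the sum in (b) is $\infty-\infty$. Otherwise the identity holds. ∎

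The next argument follows Eilenberg's (1941) treatment of orders on connected spaces.

**Lemma A.4 (Infinite Odds Ratios).** Let $X$ be connected and $y\ne y'$. There is a set $E=E(y,y')\subset X$ of at most two points such that $D(z,x;y,y')$ is infinite whenever $z\in E$ and $x\ne z$, and such that the following hold.

(a) If $X$ has no cut points, then $D(x,x';y,y')$ is finite for all $x,x'\notin E$.

(b) If $X$ is a segment, then $D(x,x';y,y')$ does not take both values $+\infty$ and $-\infty$ on pairs $x<x'$ outside $E$.

*Proof.* **Step 1: An ordering.** Write $\delta(x,x')=D(x,x';y,y')$, and put $x\preceq x'$ if $\delta(x,x')<+\infty$. By Lemma A.3(b), this is a total preorder. Two points are equivalent when $\delta$ is finite. By continuity, every class with at least two points is open.

Call $z$ a *node* if its class is $\{z\}$. In that case $\{u\prec z\}$ and $\{u\succ z\}$ are open and partition $X\setminus\{z\}$. Let $E$ consist of the nodes for which one of these sets is empty. There are at most two of them, and every other node is a cut point.

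**Step 2: Strict inequalities produce cut points.** Let $x\prec x'$ with $x,x'\notin E$. We claim that some node $z\notin E$ satisfies $x\preceq z\preceq x'$.

Suppose that no node lies in this range. The set $\{u\preceq x\}$ is the union of the class of $x$ and $\{u\ne x:\delta(u,x)<0\}$, so it is open. Its complement is the union of $\{u\ne x':\delta(u,x')>0\}$ and the classes of the points $u$ with $x\prec u\preceq x'$, so it is open too. This contradicts connectedness. Hence some node lies in the range. It equals $x$, equals $x'$, or lies strictly between them, so it is not in $E$. This proves the claim, and (a) follows.

**Step 3: Segments.** For a node $z\notin E$, the sets $\{u\prec z\}$ and $\{u\succ z\}$ are the two sides of $z$. Call $z$ *increasing* if $\{u\succ z\}$ is the right side. For two such nodes $z<z'$, each is increasing exactly when $z\prec z'$. All these nodes therefore have the same orientation. By Step 2, for points outside $E$, the relation $x\prec x'$ either always implies $x<x'$ or always implies $x>x'$. This proves (b). ∎

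## Appendix B. Approximation of Coupling Systems

Call a finite grid $\{x_1,\dots,x_n\}\times\{y_1,\dots,y_m\}$ *ordered* if
$$D_{ii'jj'}:=D(x_i,x_{i'};y_j,y_{j'})>-\infty\qquad(i<i',\ j<j').$$

**Lemma B.1 (Fine Grids).** Under the hypothesis of Theorem 5.1, for each $\eta>0$ there is an ordered grid such that the open balls $B(x_i,\eta)$ cover $X$ and the open balls $B(y_j,\eta)$ cover $Y$.

*Proof.* Choose the $y_j$ first. Then choose the $x_i$ outside the finite set $\bigcup_{j\ne j'}E(y_j,y_{j'})$. If $X$ has no cut points, $D$ is finite on the grid.

If $X$ is a segment, list the $x_i$ increasingly. The relation $D(x_1,x_n;y,y')>-\infty$ is a total preorder on $Y$, so we can list the $y_j$ with $D_{1njj'}>-\infty$ for $j<j'$. Suppose that $D_{ii'jj'}=-\infty$ for some $i<i'$ and $j<j'$. By Lemma A.4(b), neither $D_{1ijj'}$ nor $D_{i'njj'}$ is $+\infty$. Additivity then gives $D_{1njj'}=-\infty$, a contradiction. ∎

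**Lemma B.2 (Equations on a Grid).** A nonnegative matrix $\pi$ on an ordered grid belongs to $\mathcal G$ if and only if
$$\pi_{ij'}\pi_{i'j}=e^{-D_{ii'jj'}}\,\pi_{ij}\pi_{i'j'}\qquad(i<i',\ j<j').\tag{1}$$

*Proof.* Necessity is Lemma A.3(a). Since $\mathcal G$ contains a matrix with the same marginals as $\pi$, it remains to show that two solutions $\pi,\pi'$ of (1) with equal marginals coincide. We use straightening, as in Hibi (1987).

Suppose that $\pi\ne\pi'$. Their difference has zero row and column sums, so its support contains a simple cycle with alternating signs. This gives two perfect matchings $M_+$ and $M_-$ between the same sets of rows and columns, with $\pi>\pi'$ on $M_+$ and $\pi<\pi'$ on $M_-$.

Write $\pi^M$ for the product of the entries on $M$, and let $M_0$ be the increasing matching between these sets. Removing inversions by (1) gives
$$\pi^{M_\pm}=w_\pm\pi^{M_0},\qquad \pi'^{M_\pm}=w_\pm\pi'^{M_0},$$
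with the same constants $w_\pm\in[0,\infty)$. The matching $M_+$ forces $\pi^{M_0}>\pi'^{M_0}$, and $M_-$ forces the reverse inequality. ∎

**Proof of Theorem 5.1.** Necessity follows from Lemma A.1. For sufficiency, fix $\eta>0$ and a grid from Lemma B.1.

**Step 1: A kernel on the grid.** Define
$$k^L_{ij}=\exp\sum_{a<i,\ b<j}\min\{L,\,D(x_a,x_{a+1};y_b,y_{b+1})\}.$$
By additivity, the log odds ratios of $k^L$ converge to $D_{ii'jj'}$ as $L\to\infty$. Every limit point of probability matrices $(u_ik^L_{ij}v_j)$, with $u,v\ge0$ allowed to depend on $L$, therefore satisfies (1). By Lemma B.2 and compactness, we can fix $L$ so that all such matrices lie within $\eta$ of a probability measure in $\mathcal G$.

**Step 2: Interpolation.** Take continuous partitions of unity $(\phi_i)$ and $(\psi_j)$ subordinate to the two covers, and set
$$\alpha_\eta(x,y)=\log\sum_{i,j}\phi_i(x)\,k^L_{ij}\,\psi_j(y).$$
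This function is continuous and finite. Every value of $S_{\alpha_\eta}$ has the form
$$\sum_{i,j}k^L_{ij}\,(\phi_ia)\otimes(\psi_jb).$$
Moving the $(i,j)$ summand to $(x_i,y_j)$, for all $i,j$, costs at most $2\eta$ and yields a scaling of $k^L$. Every value of $S_{\alpha_\eta}$ thus lies within $3\eta$ of $\mathcal G$. By Lemma A.1, $S_{\alpha_\eta}\to F$ uniformly as $\eta\to0$. By Section 4.2, $F$ is a uniform limit of context-free blocks. ∎

Lemmas B.1 and B.2 also give the following, since measures on arbitrarily fine grids are dense.

**Corollary B.3.** Under the hypothesis of Theorem 5.1, a consistent coupling system is determined by $D$.

## Appendix C. Singular Affinities

**Proof of Theorem 5.2(a).** Let $\mathcal L$ be the set of all limit points of sequences of probability measures $\pi_n\in\mathcal G(S_{\alpha_n})$. It is compact and contains a coupling of every pair $(\mu,\nu)$. We show that it contains only one.

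**Step 1: Two types of limits.** Put $h=\min(1,e^{-\alpha})$ and $\kappa=\min(1,e^\alpha)$, and define $h_n,\kappa_n$ in the same way from $\alpha_n$. Then $h_n\to h$ and $\kappa_n\to\kappa$ uniformly, and $\kappa_n\ge\kappa$. We have
$$h_n\pi_n=t_n\kappa_n\,a_n\otimes b_n$$
with $t_n>0$ and probability measures $a_n,b_n$. Given $\pi\in\mathcal L$, pass to a subsequence along which $\pi_n\to\pi$, $a_n\to a$, $b_n\to b$ and $t_n\to t\in[0,\infty]$.

If $t<\infty$, absorb $t$ into $a$. Then $\pi$ is of *type I*:
$$h\pi=\kappa\,a\otimes b\quad\text{for some finite measures }a,b.\tag{2}$$
This implies that $\pi(Z_-)=0$, that $(a\otimes b)(Z_+)=0$, and that $\pi=e^\alpha a\otimes b$ off $Z_+$.

If $t=\infty$, then $\int\kappa\,d(a\otimes b)=0$. By (A1), $a\otimes b$ is the Dirac mass at a zero $(x_0,y_0)$. We claim that $\pi$ is of *type II*: it is concentrated on the cross $\{x=x_0\}\cup\{y=y_0\}$ of a zero.

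Fix $x\ne x_0$ and $y\ne y_0$. By (A1), $h(x,y)>0$ and $\kappa(x,y_0)>0$. Choose continuous functions $f$ on $X$ and $g$ on $Y$, with values in $[0,1]$, such that $f(x)=g(y)=1$ and $g(y_0)=0$. We may arrange that $\kappa\ge c>0$ on $\operatorname{supp}f\times V$ for an open neighbourhood $V$ of $y_0$. Then
$$c\,t_nb_n(V)\int f\,da_n\le1,\qquad \int fgh_n\,d\pi_n\le t_n\int f\,da_n\int g\,db_n.$$
Since $b_n(V)\to1$ and $\int g\,db_n\to0$, we get $\int fgh\,d\pi=0$. Thus $(x,y)\notin\operatorname{supp}\pi$, which proves the claim.

Now let $\pi$ and $\pi'$ be couplings of the same pair $(\mu,\nu)$, each of type I or II.

**Step 2: One plan is of type II.** Suppose that $\pi'$ lives on the cross $C$ of a zero $(x_0,y_0)$. Then $\mu(\{x_0\})+\nu(\{y_0\})\ge1$. If $\pi$ is of type I, or lives on the cross of another zero, it gives no mass to $(x_0,y_0)$. Hence $\pi(C)=\mu(\{x_0\})+\nu(\{y_0\})\ge1$. In all cases $\pi$ lives on $C$. A measure on a cross is determined by its marginals, so $\pi=\pi'$.

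**Step 3: Mass on the poles.** Suppose that both plans are of type I. Write $\pi=\rho+\pi^\circ$, where $\rho=\pi|_{Z_+}$ and $\pi^\circ=e^\alpha a\otimes b$.

Both projections are injective on the compact set $Z_+$. For a measure $\lambda$ on $X$ or $Y$, let $\tilde\lambda$ be its restriction to the projection of $Z_+$, pulled back to $Z_+$. The measure $\sigma=\tilde a\wedge\tilde b$ satisfies
$$\int e^\alpha\,d(\sigma_X\otimes\sigma_Y)\le\int e^\alpha\,d(a\otimes b)\le1.$$
By (A2), $\sigma=0$. The measures $\tilde\mu-\rho\ll\tilde a$ and $\tilde\nu-\rho\ll\tilde b$ are therefore mutually singular, and
$$\rho=\tilde\mu\wedge\tilde\nu.\tag{3}$$
The same holds for $\pi'$. Hence $\pi^\circ$ and $\pi'^\circ=e^\alpha a'\otimes b'$ have equal marginals.

**Step 4: The remaining mass.** We use the standard uniqueness argument for Schrödinger systems. Discard from $a$ the set where $\int e^\alpha db=0$, and likewise for $b,a',b'$. This changes neither plan, and makes each factor equivalent to the corresponding marginal of $\pi^\circ$. Thus $\pi'^\circ=(f(x)/g(y))\,\pi^\circ$ for positive finite measurable functions $f,g$. Equality of the marginals gives
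$$\int\big(\arctan f(x)-\arctan g(y)\big)\Big(\frac{f(x)}{g(y)}-1\Big)\,d\pi^\circ=0.$$
The integrand is positive unless $f(x)=g(y)$. Hence $\pi'^\circ=\pi^\circ$.

**Step 5: Conclusion.** The marginal map is a continuous bijection from the compact set $\mathcal L$ onto $\mathcal P(X)\times\mathcal P(Y)$. Its inverse $S_\alpha$ is therefore a coupling system. Lemma A.1 gives uniform convergence and consistency. The log odds ratios of $S_\alpha$ are $\lim_n\square\alpha_n=\square\alpha$. ∎

**Lemma C.1 (Uniqueness of the Affinity).** Let $\alpha,\alpha'$ be continuous and satisfy (A1). If $\square\alpha=\square\alpha'$ on nondegenerate rectangles, then $\alpha=\alpha'+f(x)+g(y)$ with $f\in C(X)$ and $g\in C(Y)$.

*Proof.* A point $(x,y)$ is a pole exactly when $\square\alpha(x,x';y,y')=+\infty$ for all $x'\ne x$ and $y'\ne y$, and similarly for zeros. The two affinities therefore have the same poles and zeros. Away from these, $\gamma=\alpha-\alpha'$ is continuous and $\square\gamma=0$.

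Fix $y_0$. For each $y$, the expression $g(y)=\gamma(u,y)-\gamma(u,y_0)$ is defined for all but finitely many $u$, and it does not depend on $u$. Likewise $f(x)=\gamma(x,v)-g(v)$ does not depend on $v$. Both functions are continuous, since $u$ and $v$ can be kept fixed locally. ∎

**Proof of Theorem 5.2(b).** Let $F$ be consistent, with cone $\mathcal G$ and log odds ratios $D$.

**Step 1: The singular set.** Let $Z_\pm$ consist of the points $(x,y)$ such that $D(x,x';y,y')=\pm\infty$ for all $x'\ne x$ and $y'\ne y$. These sets are closed by continuity, and they satisfy (A1) by antisymmetry. In particular, $Z=Z_+\cup Z_-$ has at most two points in each row and each column.

We claim that $D$ is finite and continuous at every rectangle with no corner in $Z$, including degenerate rectangles.

Let $(x,y)\notin Z$. Since $(X\setminus\{x\})\times(Y\setminus\{y\})$ is connected, $D(x,x_1;y,y_1)$ is finite for some $x_1\ne x$ and $y_1\ne y$. Thus $y\notin E(x,x_1)$. By Lemma A.4(a), $D(x,x_1;y,v)$ is finite for all but finitely many $v$. For each such $v\ne y$ we have $x\notin E(y,v)$, so $D(x,u;y,v)$ is finite for all but finitely many $u$.

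Given a rectangle with no corner in $Z$, choose $v\notin\{y,y'\}$ and then $u\notin\{x,x'\}$ that work for all its corners. Additivity gives
$$D(x,x';y,y')=D(x,u;y,v)+D(x',u;y',v)-D(x,u;y',v)-D(x',u;y,v).$$
The four terms remain finite and continuous near the given rectangle. The identity therefore persists there, and the claim follows.

**Step 2: The affinity.** Choose distinct $u_1,u_2,u_3$ and distinct $v_1,v_2,v_3$ with all $(u_i,v_j)\notin Z$. The three open sets $\{x:(x,v_j)\notin Z\}$ cover $X$. Let $(\phi_j)$ be a continuous partition of unity with supports inside them. Choose $(\psi_i)$ likewise for the sets $\{y:(u_i,y)\notin Z\}$. Define
$$\alpha(x,y)=\sum_{i,j}\phi_j(x)\psi_i(y)\big[D(x,u_i;y,v_j)-D(u_i,u_1;v_j,v_1)\big],$$
omitting terms of weight zero.

On $\operatorname{supp}\phi_j\times\operatorname{supp}\psi_i$, only the corner $(x,y)$ of the first rectangle can lie in $Z$. When it does, that rectangle is nondegenerate. Each bracket is thus continuous there, finite off $Z$, and equal to $\pm\infty$ on $Z_\pm$. Hence $\alpha$ is continuous, with poles $Z_+$ and zeros $Z_-$.

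Suppose that the grid $\{x,x',u_1,u_2,u_3\}\times\{y,y',v_1,v_2,v_3\}$ avoids $Z$. On this grid, $A=D(\cdot,u_1;\cdot,v_1)$ is finite and $\square A=D$. Consequently, on the grid,
$$\alpha(x,y)=A(x,y)-\sum_j\phi_j(x)A(x,v_j)-\sum_i\psi_i(y)A(u_i,y),$$
and so $\square\alpha(x,x';y,y')=D(x,x';y,y')$. Such rectangles are dense. By continuity, $\square\alpha=D$ on all nondegenerate rectangles.

**Step 3: Poles are saturated.** We claim that if $\pi\in\mathcal G$ and $\rho$ is a measure on $Z_+$, then
$$\rho_X\le\pi_X\ \text{ and }\ \rho_Y\le\pi_Y\quad\Longrightarrow\quad\rho\le\pi.\tag{4}$$
Suppose first that $\pi$ is finitely supported and $\pi_{xy}<\rho_{xy}$ at a pole. Then $\pi_{xy'}\pi_{x'y}>0$ for some $x'\ne x$ and $y'\ne y$. By Lemma A.3(a), this contradicts $D(x,x';y,y')=+\infty$.

In general, approximate $\rho$, $\pi_X-\rho_X$ and $\pi_Y-\rho_Y$ by finitely supported measures of the same masses, keeping the first on $Z_+$. Apply the finite case to the elements of $\mathcal G$ with the resulting marginals, and pass to the limit.

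**Step 4: Zero capacity.** Suppose that $\sigma$ violates (A2). Then $\pi=e^\alpha\sigma_X\otimes\sigma_Y$ is a finite measure and $\pi(Z_+)=0$. The measure $\sigma$ has no atoms, since an atom would make $\pi$ infinite. By (A1), its marginals have no atoms either, so $Z$ is null for $\sigma_X\otimes\sigma_Y$.

Draw independent samples $x_i\sim\sigma_X$ and $y_j\sim\sigma_Y$. Almost surely the points in each sample are distinct and their grid avoids $Z$. By Lemma B.2,
$$\pi_n=n^{-2}\sum_{i,j\le n}e^{\alpha(x_i,y_j)}\delta_{(x_i,y_j)}\in\mathcal G.$$
For continuous $\varphi$, we have $\int\varphi\,d\pi_n\to\int\varphi\,d\pi$ in $L^1$. Indeed, averages of a bounded function over the grid have variance $O(1/n)$, and the integrable function $\varphi e^\alpha$ can be truncated. Along a subsequence, convergence holds almost surely for a countable dense family of $\varphi$ containing $1$. Hence $\pi\in\mathcal G$.

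The marginals of $\pi$ are $u\,\sigma_X$ and $v\,\sigma_Y$, with $u,v>0$. Apply (4) to the nonzero measure $\rho=\min(u(x),v(y))\,\sigma$. This gives $\pi(Z_+)>0$, a contradiction.

**Step 5: Conclusion.** The affinity $\alpha$ is admissible, and $S_\alpha$ has the same odds ratios as $F$. Corollary B.3 gives $F=S_\alpha$, and Lemma C.1 gives uniqueness. ∎

## Appendix D. Symmetric Systems

**Proof of Theorem 5.3.** On each closed ball $B$, Theorem 5.2 provides an affinity $\alpha_B$. An interior point $(x,y)$ of $B\times B$ is neither a pole nor a zero exactly when $D(x,x';y,y')$ is finite for all $(x',y')$ near $(x,y)$. The singular set $Z\subset\mathbb R^d\times\mathbb R^d$ is therefore independent of $B$ and inherits the symmetries of $F$. It has at most two points in each row.

**Step 1: Separate translations.** Invariance forces $Z=\emptyset$. The function $(a,b)\mapsto D(x+a,x;y+b,y)$ does not depend on $x,y$. It is continuous and additive in each variable, so it equals $\langle a,Ab\rangle$ for some $A$. Corollary B.3 gives $F=S_{\langle x,Ay\rangle}$. Conversely, translations change this affinity only by terms $f(x)+g(y)$. This proves (a).

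**Step 2: Similarities force a logarithm.** Similarities act transitively on $\Omega=\{x\ne y\}$, so $Z$ lies on the diagonal. By Lemma C.1, the matrix of distributions $M_{ij}=\partial_{x_i}\partial_{y_j}\alpha_B$ is well defined on $\Omega$. For $g(x)=\lambda Rx+b$ it satisfies
$$\lambda^2R^\top M(gx,gy)R=M(x,y).$$
Averaging this identity against a smooth compactly supported density on the group shows that $M$ is smooth, because the action is transitive.

Put $z=x-y$. Invariance, including under the orthogonal maps that fix $z$, gives
$$M=\frac{c_1I}{|z|^2}+\frac{c_2\,zz^\top}{|z|^4}.$$
Mixed derivatives commute, so
$$0=\partial_{x_k}M_{ij}-\partial_{x_i}M_{kj}=-(2c_1+c_2)\,\frac{\delta_{ij}z_k-\delta_{kj}z_i}{|z|^4}.$$
Since $d\ge2$, we get $c_2=-2c_1$. Thus $M=\nabla_x\nabla_y\beta_s$, where $\beta_s=s\log|x-y|$ and $s=-c_1$.

Given four distinct points, choose disjoint bounded connected open sets $U\ni x,x'$ and $V\ni y,y'$, and a ball $B$ containing them. The continuous function $\alpha_B-\beta_s$ has zero mixed derivatives on $U\times V$. Hence $D(x,x';y,y')=\square\beta_s(x,x';y,y')$. By continuity this holds on all nondegenerate rectangles. Since $\beta_s$ satisfies (A1), Lemma C.1 gives $\alpha_B=\beta_s+f+g$ on every ball. Therefore $\beta_s$ is admissible and $F=S_{\beta_s}$.

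**Step 3: The admissible exponents.** For $s\ge0$ there are no poles. For $s<0$, condition (A2) requires
$$\iint|x-y|^s\,d\sigma(x)\,d\sigma(y)=\infty\qquad\text{for all }\sigma\in\mathcal P(B).$$
Normalized Lebesgue measure violates this when $-d<s<0$.

For $s\le-d$ and $r\le1$, partition $B$ into $O(r^{-d})$ sets of diameter less than $r$. Cauchy–Schwarz gives $(\sigma\otimes\sigma)\{|x-y|<r\}\ge cr^d$. The energy is then at least $c|s|\int_0^1r^{s+d-1}dr=\infty$.

**Step 4: Möbius symmetry.** For admissible $s$, the systems $S_{\beta_s}$ on different balls agree, being limits of the same plans. A Möbius map satisfies
$$|gx-gy|=|g'(x)|^{1/2}\,|x-y|\,|g'(y)|^{1/2},$$
where $|g'|$ is its conformal factor. It thus multiplies the kernel by row and column factors. On disjoint finite supports, $S_{\beta_s}$ is ordinary matrix scaling, so it commutes with $g$. Density and continuity extend this to all inputs on whose supports $g$ is finite. This proves (b).

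**Step 5: Copying.** For $s\le-d$ there are no zeros, so all plans are of type I. Equation (2) says exactly that $|x-y|^{-s}\pi$ is a product measure. Steps 3 and 4 of the proof of Theorem 5.2(a) give uniqueness, and (3) gives the diagonal part. This proves (c). ∎

**Remark D.1.** Suppose that a coupling system on a ball in $\mathbb R^d$, $d\ge2$, agrees with matrix scaling of $|x-y|^s$ on disjoint finite supports. Perturbing atoms and passing to the limit shows that it is consistent, with $D=\square\beta_s$. By Theorem 5.2(b), Lemma C.1 and Step 3, $s\notin(-d,0)$.

## Appendix E. Conditional Systems

**Proof of Theorem 5.4.** Section 4.2 gives 3 ⇒ 2. Softmax satisfies (C1) and (C2), and these identities pass to limits on fixed finite supports. This gives 2 ⇒ 1. Assume now that $F$ is consistent.

**Step 1: Pairwise odds.** By (C1), row $x$ of $P_{\mu,\nu}$ equals $G_{x,\nu}:=P_{\delta_x,\nu}(x,\cdot)$. For $y\ne y'$, let $p_x(y,y')$ be the value of $G_{x,\nu}(y)$ at $\nu=\frac12(\delta_y+\delta_{y'})$. It is continuous in $(x,y,y')$. If $\nu$ is uniform on a finite set containing $y$ and $y'$, repeated use of (C2) gives
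$$p_x(y',y)\,G_{x,\nu}(y)=p_x(y,y')\,G_{x,\nu}(y').$$

**Step 2: Weights.** Let $\nu$ have positive rational weights $n_y/N$ on a finite set. Split each atom $y$ into $n_y$ nearby points. Sum the last identity over the $n_yn_{y'}$ pairs of points near $y$ and $y'$, and let the points merge. This yields
$$p_x(y',y)\,\frac{G_{x,\nu}(y)}{\nu(\{y\})}=p_x(y,y')\,\frac{G_{x,\nu}(y')}{\nu(\{y'\})}.\tag{5}$$
If $p_x(y',y)=0$, then $G_{x,\nu}(y')=0$ for every rational $\nu$ with support $\{y,y'\}$. Letting $\nu\to\delta_{y'}$ contradicts continuity and the support condition. Hence
$$\ell_x(y,y')=\log\frac{p_x(y,y')}{p_x(y',y)}$$
is finite.

**Step 3: The affinity.** Set $\ell_x(y,y)=0$. On three-point measures, (5) gives $\ell_x(y,y'')=\ell_x(y,y')+\ell_x(y',y'')$. Fix $y_0\ne y_1$ and put $\alpha(x,y)=\ell_x(y,y_0)$. This function is continuous away from $y=y_0$. It is also continuous there, since it equals $\ell_x(y,y_1)+\ell_x(y_1,y_0)$. By (5), $F=\mathrm{Softmax}(\alpha)$ on a dense set of inputs, and hence everywhere. ∎

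## Appendix F. The Role of the Embedding Space

**Finite spaces.** Let $X$ and $Y$ have two points each, and let $F(\mu,\nu)$ minimize $\sum\pi_{xy}^2$ among couplings. This system is continuous and consistent. On uniform inputs it returns the product. Any approximating sequence of Sinkhorn operators must therefore have log odds ratio tending to zero, and so converges to the product system. However, for $\mu=\nu=(\frac34,\frac14)$ the system returns $\left(\begin{smallmatrix}1/2&1/4\\1/4&0\end{smallmatrix}\right)$, which is not a product.

**Disconnected spaces.** De Loera (1996) showed that the product $\Delta_3\times\Delta_3$ of two tetrahedra has a nonregular triangulation on its vertices $(i,j)$. Nonregularity means that there is no matrix $\alpha$ such that, for each maximal simplex $\tau$, some expression $\alpha_{ij}+f_i+g_j$ vanishes on $\tau$ and is negative off $\tau$.

Let $X=Y$ be a union of disjoint closed balls $B_1,\dots,B_4$. Let $(P_{ij})$ be the barycentric coordinates of the point $\big((\mu(B_i))_i,(\nu(B_j))_j\big)$ in this triangulation, and set
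$$F(\mu,\nu)=\sum_{i,j}P_{ij}\,\mu(\cdot\mid B_i)\otimes\nu(\cdot\mid B_j).$$
This is a coupling of $\mu$ and $\nu$. It is continuous because $P$ is continuous and $P_{ij}\le\min(\mu(B_i),\nu(B_j))$. It is consistent because deletion scales a row or column of $P$, which keeps its support inside a simplex.

Suppose that $S_\alpha$ is sufficiently close to $F$, and consider measures on the centres of the balls. At the barycentre of a maximal simplex $\tau$, the entries $e^{\alpha_{ij}+f_i+g_j}$ are close to $1/7$ on $\tau$ and close to $0$ off $\tau$. Since the vertices of $\tau$ are affinely independent, a bounded change of $f$ and $g$ makes the exponents vanish on $\tau$. They remain negative off $\tau$, contradicting nonregularity.

**Segments.** On $[0,1]$, the monotone coupling is continuous and consistent. Its log odds ratio is infinite on every nondegenerate rectangle. It is therefore a limit of context-free blocks by Theorem 5.1, but it is not $S_\alpha$ for any admissible $\alpha$.
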